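# How Much Independence Does Federated Conformal Prediction Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The coverage guarantees of Plassier et al. (2023) for federated conformal prediction (CP) under label shift are stated for pairwise independent data. We determine what pairwise, and more generally $k$-wise, independence can guarantee. With $N$ pairwise independent calibration points, the worst coverage error of weighted CP has order $N^{-1/3}$, and we find its exact constant. We then introduce a method that draws its level from a polynomial density and remains valid under $k$-wise independence and label shift. Without shift, its coverage is exact and its effective calibration size is asymptotically $(1/N+\pi^2/k^2)^{-1}$. No threshold rule with exact coverage does better, even in the constant. Exact coverage is therefore free precisely when $k\gg\sqrt N$. If an error of order $1/N$ is tolerated, the sharp threshold falls to $\log N/\log\log N$.

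## 1 Introduction

**Federated calibration** lets an agent with few labeled examples use those of other agents to quantify the uncertainty of a shared predictor. Under label shift, Plassier et al. (2023) do this by weighting the non-conformity scores. They obtain a coverage error of order $N^{-1}\log N$ when the local datasets are not too small.

**Limited independence** enters through their assumption H1, which asks only that the calibration and test points be *pairwise* independent and have no tied scores. Their proofs factorize the joint law, and so use mutual independence. The two conditions can differ, for example when agents select their examples with a hash function computed from a short shared seed. We ask what survives under H1 as written, and how much independence a better method would need.

**Setup.** There are $n$ agents and a finite label set $\mathcal Y$. Agent $i$ holds $N^i\ge1$ calibration points with law $P^i=P_{X|Y}\times P_Y^i$. We list all $N=\sum_iN^i$ points as $Z_j=(X_j,Y_j)$, $j\in[N]$. The test point $Z_0$ has the law $P^\star$ of an agent $\star\in[n]$. A fixed score function gives $V_j=V(Z_j)\in[0,1]$. We assume that the score has no atom given the label, and write $F$ for the distribution function of $V_0$.

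The label distributions are taken as known. After discarding labels that never occur, set
$$
w_y=\frac{P_Y^\star(y)}{\sum_i(N^i/N)P_Y^i(y)},\qquad W=\max_yw_y .
$$
For every bounded $f$,
$$
\frac1N\sum_{j=1}^N\mathbb E[w_{Y_j}f(Z_j)]=\mathbb Ef(Z_0).\tag{1}
$$

For $2\le k\le N+1$, let $\mathcal P_k$ be the set of joint laws of $(Z_0,\dots,Z_N)$ with these marginals under which any $k$ points are independent. Every law in $\mathcal P_2$ satisfies H1. The randomization used by a procedure is always independent of the data.

Our **contributions** are the following.

- We compute the worst coverage of weighted CP over $\mathcal P_2$ to first order, for every label shift model; see Section 2.
- We construct a federated method, `PolyCP`, that is valid over $\mathcal P_k$; see Section 3 and Theorem 4.1.
- Without shift, we characterize the best threshold rule with exact coverage for every $N$ and $k$. We also find the independence needed for an $O(1/N)$ coverage error; see Section 4.

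**Related Works.** Weighted CP is due to Tibshirani et al. (2019), and its label shift version to Podkopaev and Ramdas (2021). Plassier et al. (2024) dispense with the subsampling step of Plassier et al. (2023). Bhattacharyya and Barber (2024) obtain tight bounds for stratified samples by a replacement argument, which we reuse. These analyses rely on mutual independence. Results for dependent data use distances to exchangeability (Barber et al., 2023) or mixing coefficients (Barber and Pananjady, 2026). Neither is controlled by $k$-wise independence.

The closest results concern hashing. Among $N$ pairwise independent uniform variables, a given one is the smallest with worst-case probability of order $N^{-1/2}$ (Broder et al., 1998; Knudsen and Stöckel, 2015). The latter authors balance positively and negatively correlated laws, as we do in Appendix A. Bottom-$k$ samples under limited independence are studied by Feigenblat et al. (2011), Thorup (2013) and Wang (2026), and moments of order statistics by Kemperman (1997). Benjamini et al. (2012) relate $k$-wise independence to polynomial approximation of a given Boolean function. These works analyze a fixed statistic, whereas Section 4 optimizes over procedures. We know of no earlier version of the cube-root constant or of the formula $1/N+\pi^2/k^2$.

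Several tools are borrowed. Concentrated polynomial kernels with a prescribed mean are classical in approximation theory (Gavrea, 1996), and the constant $\pi^2$ goes back to Bohman (1960). Reducing algorithms to comparisons by Ramsey's theorem follows Moran et al. (1985). Theorem 4.3 uses moment-matching priors (Lepski et al., 1999) and band-limited smoothing (Diakonikolas et al., 2010).

**Notation.** We fix $\alpha\in(0,1)$ and put $\beta=1-\alpha$. The $\beta$-quantile of a law $\mu$ is $Q_\beta(\mu)$. A threshold $\hat q\in[-\infty,\infty]$ defines the prediction set $\{y:V(x,y)\le\hat q\}$. Its miscoverage on a fresh independent point is $A=1-F(\hat q)$.

## 2 Weighted Conformal Prediction under Pairwise Independence

**The weighted set.** Using all the calibration points, define
$$
\mathcal C(x)=\{y:V(x,y)\le Q_\beta(\mu_y)\},\qquad 
\mu_y=\frac{w_y\delta_1+\sum_jw_{Y_j}\delta_{V_j}}{w_y+\sum_jw_{Y_j}} .
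$$
Its worst coverage depends on the model through
$$
\sigma^2=\sum_{i=1}^n\frac{N^i}{N}\operatorname{Var}_{P^i}\!\big(w_Y[\mathbf 1\{F(V)<\beta\}-\beta]\big).
$$
The term $i=\star$ is positive, so $\sigma>0$. Without shift, $\sigma^2=\alpha(1-\alpha)$.

**Theorem 2.1.** *Fix the laws $P^i$ and the proportions $N^i/N$, and let $N\to\infty$. Then*
$$
\inf_{\mathbb P\in\mathcal P_2}\mathbb P\big(Y_0\in\mathcal C(X_0)\big)=1-\alpha-(1+o(1))\Big(\frac{3\sigma^2}{4N}\Big)^{1/3}.
$$
*The supremum satisfies the same formula with the last term added.*

The proof is in Appendix A. Pairwise independence fixes the variance of the empirical distribution function, but not the events on which it fluctuates. The extremal law concentrates almost all of that variance on the rare event that the test score is near the threshold.

**Consequences for H1.** When $n=1$, the sets in Theorems 2.1 and 2.2 of Plassier et al. (2023) are the set $\mathcal C$ built on $N$ and $\lfloor N/2\rfloor$ points, respectively. Both statements therefore fail under H1 as written. This does not affect them when H1 is read as mutual independence. For $\alpha=0.1$ and $N=1000$, the leading term in Theorem 2.1 is about $0.04$.

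## 3 Federated CP with a Polynomial Random Level

A simple repair is to keep only $k-1$ calibration points, which gives $A$ a variance of order $1/k$. Random levels do much better. If the coverage probability given the data is a polynomial of degree $k-1$ in the rank of the test score, then its mean depends only on the $k$-point marginals.

**Choice of the level.** We need a polynomial density that is as concentrated as possible. Appendix B constructs one from Legendre polynomials.

**Lemma 3.1.** *For each $k\ge2$, there is a weakly continuous path $(\nu_\lambda)_{\lambda\in[0,1]}$ of laws on $[0,1]$, from $\delta_0$ to $\delta_1$, with the following properties. On $(0,1)$, each $\nu_\lambda$ has a polynomial density of degree at most $k-2$. If $T\sim\nu_\lambda$ has mean $\mu$, then*
$$
\operatorname{Var}T\le\frac{\pi^2}{k^2}\min\Big\{4\mu(1-\mu),\ \mu(1-\mu)+\frac{2\pi}k\Big\}.
$$

> **Algorithm 1** `PolyCP`
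>
> **Input:** $k$, $\lambda$ and the ratios $w_y$.
>
> 1. The server draws $T\sim\nu_\lambda$ and an independent uniform $\eta$ on $[0,1)$. It sets $J=\lfloor(N+1)T+\eta\rfloor$.
> 2. Each agent keeps each of its points $Z_j$ with probability $w_{Y_j}/W$.
> 3. Let $\hat q$ be the $J$-th largest kept score. Set $\hat q=+\infty$ if $J=0$, and $\hat q=-\infty$ if fewer than $J$ points are kept.
>
> **Output:** $x\mapsto\{y:V(x,y)\le\hat q\}$.

**Calibration of $\lambda$.** Let $M$ be a sum of independent Bernoulli variables with means $\mathbb Ew_{Y_j}/W$, $j\in[N]$, independent of $J$. We choose $\lambda$ so that
$$
\mathbb E\min(J,M)=\alpha N/W.\tag{2}
$$
The left side is continuous in $\lambda$ and runs from $0$ to $N/W$, so a solution exists. It does not depend on the calibration data.

**Remark 3.2.** One threshold serves all query labels. The server can locate it by bisection, using only aggregated counts of kept scores above a trial value.

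## 4 Theoretical Guarantees

**Coverage guarantee.** The next result is proved in Appendix C.

**Theorem 4.1.** *The coverage of `PolyCP` and the law of its threshold are the same for all $\mathbb P\in\mathcal P_k$.*

*(i) If $\lambda$ satisfies (2), then*
$$
1-\alpha\le\mathbb P(V_0\le\hat q)\le1-\alpha+W/N .
$$
*If also $\alpha\le1/2$, then $\operatorname{Var}A\le\alpha W(20/N+32\pi^2/k^2)$.*

*(ii) If all agents have the same law and $\lambda$ is instead chosen so that $\mathbb ET=\alpha$, then $\mathbb P(V_0\le\hat q)=1-\alpha$ and*
$$
\operatorname{Var}A\le\alpha(1-\alpha)\Big(\frac1N+\frac{\pi^2}{k^2}\Big)+\frac{2\pi^3}{k^3}+\frac1{4N^2}.
$$

**Optimality among exact rules.** For the rest of this section, all scores have the same unknown continuous distribution function $F$. A *threshold rule* is any measurable, possibly randomized, map from $(V_1,\dots,V_N)$ to $\hat q$. It need not be based on ranks. Define
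$$
\operatorname{gap}_k=\sup_F\sup_{\mathbb P\in\mathcal P_k}|\mathbb P(V_0>\hat q)-\alpha|,\qquad 
\operatorname{mse}=\sup_F\mathbb E_{\rm iid}(A-\alpha)^2 .
$$
Accuracy is measured only on i.i.d. data, which strengthens the lower bounds. For ordinary split CP, $\operatorname{mse}\sim\alpha(1-\alpha)/N$.

**Theorem 4.2.** *The least $\operatorname{mse}$ of a threshold rule with $\operatorname{gap}_k=0$ is*
$$
\mathcal V(N,k)=\frac{\alpha(1-\alpha)}{N+2}+\min_J\frac{\operatorname{Var}J}{(N+1)(N+2)}.\tag{3}
$$
*The minimum is over laws on $\{0,\dots,N+1\}$ with mean $\alpha(N+1)$ whose mass function agrees on $[N]$ with a polynomial of degree at most $k-2$. As $k\to\infty$, uniformly in $N\ge k-1$,*
$$
\mathcal V(N,k)=(1+o(1))\,\alpha(1-\alpha)\Big(\frac1N+\frac{\pi^2}{k^2}\Big).\tag{4}
$$

The proof is in Appendix D. Thus `PolyCP` is asymptotically optimal. For exact calibration, an unlimited $k$-wise independent sample is worth about $k^2/\pi^2$ independent points. By contrast, a fixed rank in $[N]$ meets the polynomial condition only when $k=N+1$, since its mass function has $N-1$ zeros in $[N]$.

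**Approximate coverage.** Far less independence is needed if a small gap is allowed. The next two results are proved in Appendix E.

**Theorem 4.3.** *There are $c,C>0$, depending only on $\alpha$, such that the following hold.*

*(i) If $N^{-1/2}\le h\le c/k$, every threshold rule with $\operatorname{mse}\le h^2$ satisfies*
$$
\operatorname{gap}_k\ge h\,(Ckh^2N)^{-k/2}.
$$

*(ii) If $k\ge3$ and $0<h\le1$, there is a threshold rule with*
$$
\operatorname{mse}\le\frac{\alpha(1-\alpha)}N+C(h^2+N^{-2}),\qquad
\operatorname{gap}_k\le h\log(e/h)\Big(\frac C{kh^2N}\Big)^{\lfloor(k-1)/2\rfloor}.
$$

For $k=2$, part (i) shows that a gap of order $N^{-1}\log N$ forces $\sqrt{\operatorname{mse}}$ to be at least of order $1/\log N$. Under H1, no threshold rule combines that gap with a polynomial rate of accuracy.

**Corollary 4.4.** *Fix $\varepsilon\in(0,1)$ and let $\ell_N=\log N/\log\log N$.*

- *If $k\ge(1+\varepsilon)\ell_N$, there are rules with $\operatorname{mse}\sim\alpha(1-\alpha)/N$ and $\operatorname{gap}_k=o(1/N)$.*
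- *If $k\le(1-\varepsilon)\ell_N$, all rules with $\operatorname{mse}=O(1/N)$ have $\operatorname{gap}_k\ge N^{-1+\varepsilon/2-o(1)}$.*

## 5 Conclusion

Pairwise independence leaves weighted CP with a coverage error of order $N^{-1/3}$. A polynomial random level restores validity under $k$-wise independence, at a variance cost of order $k^{-2}$ that exact threshold rules cannot avoid. The optimality results concern the model without shift, and we do not claim that the dependence on $W$ in Theorem 4.1 is optimal. Estimated weights and differential privacy are not treated.

## A Pairwise Independence: proof of Theorem 2.1

Put $\tau=N^{-1/3}$ and $U_j=F(V_j)$, so that $U_0$ is uniform. Define
$$
G(t)=\frac1N\sum_{j=1}^Nw_{Y_j}\big(\mathbf 1\{U_j<t\}-\beta\big),\qquad D=G(\beta).
$$
The function $G$ is nondecreasing, and $\mathbb EG(t)=t-\beta$ by (1). Let $\xi_j$ be the centered $j$-th summand at $t=\beta$. Then $D=N^{-1}\sum_j\xi_j$. Under every law in $\mathcal P_2$,
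$$
\mathbb E[D\mid U_0]=0,\qquad\mathbb ED^2=\sigma^2/N.\tag{5}
$$

Coverage occurs exactly when $\mu_{Y_0}((-\infty,V_0))<\beta$. Since $U_j\ne U_0$ almost surely, this is almost surely the event
$$
E=\{G(U_0)<\beta w_{Y_0}/N\}.
$$

### A.1 Linearization and a bound for all laws

**Lemma A.1.** *For each $\varepsilon>0$, uniformly over $\mathcal P_2$,*
$$
\mathbb P(U_0+D\le\beta-\varepsilon\tau)-o(\tau)\le\mathbb P(E)\le\mathbb P(U_0+D\le\beta+\varepsilon\tau)+o(\tau).
$$

*Proof.* Fix an integer $L>4$ and the grid $t_l=\beta+l\varepsilon\tau/4$, $|l|\le L$. Let $B$ be the event that $|D|>(L-4)\varepsilon\tau/4$, or that
$$
|G(t_l)-D-(t_l-\beta)|>\varepsilon\tau/4\quad\text{for some }l.
$$
Pairwise independence and (1) give $\operatorname{Var}(G(t)-D)\le W|t-\beta|/N$. By Chebyshev's inequality,
$$
\mathbb P(B)\le\frac{16\sigma^2\tau}{(L-4)^2\varepsilon^2}+O_{L,\varepsilon}(\tau^2).
$$

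Outside $B$, there are grid points $t^-<\beta-D<t^+$ whose distances from $\beta-D$ lie in $[\varepsilon\tau/2,\varepsilon\tau]$. They satisfy $G(t^-)<0$ and, for large $N$, $G(t^+)\ge\varepsilon\tau/4\ge W/N$. By monotonicity, $E$ holds if $U_0\le t^-$ and fails if $U_0\ge t^+$. Let $N\to\infty$ and then $L\to\infty$. ∎

Set $h=(6\sigma^2/N)^{1/3}$, so that the error claimed in the theorem is $h/2$. For $t>0$,
$$
\mathbf 1\{D\ge t\}\le h^{-2}\big(D+(h-t)_+\big)^2 .
$$
Fix $b\in(0,1)$ and apply this with $t=b-U_0$. The cross term has mean zero by (5), so
$$
\mathbb P(U_0<b\le U_0+D)\le\frac{\sigma^2}{Nh^2}+\int_0^h\frac{(h-t)^2}{h^2}\,dt=\frac h2 .
$$
Symmetrically, $\mathbb P(U_0+D\le b<U_0)\le h/2$. Lemma A.1 with $\varepsilon\downarrow0$ now gives $|\mathbb P(E)-\beta|\le h/2+o(\tau)$, uniformly over $\mathcal P_2$.

### A.2 A negatively correlated calibration law

Densities below are taken with respect to the product of the prescribed marginals.

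**Lemma A.2.** *Let $\kappa_N\to\kappa\in(0,1)$. For large $N$, there is a law $\mathbb Q_N$ of $(Z_1,\dots,Z_N)$, with density bounded uniformly in $N$, under which each pair $(Z_j,Z_l)$, $j\neq l$, has density $1-\kappa_N\xi_j\xi_l/(N\sigma^2)$.*

*Proof.* Expectations in this proof are under the product law. The signed density
$$
f_N^\circ=1-\frac{\kappa_N}{N\sigma^2}\sum_{j<l}\xi_j\xi_l
$$
has the required pair marginals. We replace it by a nonnegative one.

Each $\xi_j$ takes finitely many values. For each agent $i$, choose an orthonormal basis of the centered functions of this variable. Sum each basis function over the agent's points and divide by $\sqrt{N^i}$. These sums form a vector $\zeta_N$ of fixed dimension, which converges in law, with all moments, to a standard Gaussian vector $\zeta$. Moreover, $\sqrt ND/\sigma=\langle e,\zeta_N\rangle$ for a fixed unit vector $e$.

The vector $\zeta_N$ is an invertible affine function of the counts of each value of $\xi_j$ at each agent. Hence $f_N^\circ$ is a function of $\zeta_N$. By the formulas for sampling without replacement, $\mathbb E[\varphi(Z_j,Z_l)\mid\zeta_N]$ is a polynomial of degree at most two in $\zeta_N$, for every bounded $\varphi$. It therefore suffices to find uniformly bounded $f_N\ge0$ such that
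$$
\mathbb E[f_N(\zeta_N)p(\zeta_N)]=\mathbb E[f_N^\circ\,p(\zeta_N)]\quad\text{whenever }\deg p\le2.\tag{6}
$$

By the law of large numbers for $\sum_j\xi_j^2$, the right side converges to
$$
\mathbb E\Big[\Big(1-\frac\kappa2(\langle e,\zeta\rangle^2-1)\Big)p(\zeta)\Big]=\mathbb E[f(\zeta)p(\zeta)].
$$
Here $f$ is the density of $\mathcal N(0,I-\kappa ee^\top)$ with respect to $\mathcal N(0,I)$. The equality follows by comparing moments of order at most two. The function $f$ is bounded, continuous and positive.

Take a nonzero continuous $\chi\ge0$ with compact support, and seek $f_N=f+\chi p_N$ with $\deg p_N\le2$. Then (6) is a linear system for the coefficients of $p_N$. Its matrix converges to the positive definite Gram matrix of the monomials for the inner product $\mathbb E[\chi(\zeta)p(\zeta)\tilde p(\zeta)]$. Its right side tends to zero. Thus $p_N$ exists for large $N$ and tends to zero, so eventually $f_N\ge0$. ∎

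### A.3 The extremal law

Fix $\rho\in(0,1)$ and $\varepsilon>0$. Put $g=\rho h$, $b=\beta+2\varepsilon\tau$ and $I=(b-g,b)$. Draw $Z_0\sim P^\star$. If $U_0\in I$, round it at random to an endpoint $U'$ of $I$, with $\mathbb E[U'\mid Z_0]=U_0$. Otherwise let $U'=U_0$. The variable $\Theta=U'-U_0$ satisfies
$$
\mathbb E\Theta^2=\int_0^gt(g-t)\,dt=\frac{\rho^3\sigma^2}N .
$$

Given $(Z_0,\Theta)$, draw the calibration data as follows.

- If $U_0\in I$, draw the $Z_j$ independently with densities $1+\Theta\xi_j/\sigma^2$. These are positive for large $N$.
- If $U_0\notin I$, use $\mathbb Q_N$ with $\kappa_N=\rho^3/(1-g)$.

Since $\mathbb E[\Theta\mid Z_0]=0$, each $Z_j$ has the correct law and is independent of $Z_0$. A calibration pair has density
$$
1+\Big(\frac{\mathbb E\Theta^2}{\sigma^4}-\frac{(1-g)\kappa_N}{N\sigma^2}\Big)\xi_j\xi_l=1 .
$$
The joint law therefore belongs to $\mathcal P_2$.

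In both cases, $\mathbb E[(D-\Theta)^2\mid Z_0,\Theta]\le C/N$ with $C$ independent of $N$. In the first case, $D$ is an average of bounded independent variables and has mean $\Theta$. In the second, $\Theta=0$ and the density is bounded. Chebyshev's inequality gives
$$
\mathbb P(U'\ge b,\ U_0+D\le b-\varepsilon\tau)\le\frac CN\Big(\frac g{\varepsilon^2\tau^2}+\int_0^\infty\frac{dt}{(t+\varepsilon\tau)^2}\Big)=O(\tau^2).
$$
Also $\mathbb P(U'<b)=b-g/2$. By Lemma A.1,
$$
\mathbb P(E)\le\beta+2\varepsilon\tau-\rho h/2+o(\tau).
$$
Letting $\varepsilon\downarrow0$ and $\rho\uparrow1$ proves the formula for the infimum. For the supremum, take $b=\beta-2\varepsilon\tau$ and $I=(b,b+g)$. Then $\mathbb P(U'\le b)=b+g/2$, and the same argument applies with the other inequality of Lemma A.1. ∎

## B Polynomial Levels: proof of Lemma 3.1

Let $m=\lfloor k/2\rfloor+1$, so that $m\ge2$, $2m-4\le k-2$ and $2m>k$. Let $L_j$ be the Legendre polynomials on $[0,1]$, normalized by $L_j(0)=1$. Put $u=L_{m-1}+L_m$ and $v=L_{m-1}-L_m$. The Legendre differentiation formulas give
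$$
tu'=-mv,\qquad(1-t)v'=mu .
$$
Consecutive Legendre polynomials have no common zero. We may therefore write $u+iv=re^{i\omega}$ with $r>0$, $\omega$ continuous and $\omega(0)=0$. On $(0,1)$,
$$
\omega'=m\Big(\frac{\cos^2\omega}{1-t}+\frac{\sin^2\omega}t\Big)>0.\tag{7}
$$
At each of the $m\ge2$ zeros of $L_m$, we have $\omega\equiv\pi/4\pmod\pi$. Hence $\omega(1)>\pi$.

For $\gamma\in[0,\omega(1)-\pi]$, define $a<b$ by $\omega(a)=\gamma$ and $\omega(b)=\gamma+\pi$. The nonzero polynomial
$$
q=v\cos\gamma-u\sin\gamma=r\sin(\omega-\gamma)
$$
vanishes at $a$ and $b$. Write $q(t)=(t-a)(t-b)g(t)$ with $\deg g\le m-2$, and let $T$ have density proportional to $g^2$. Since $q$ is a combination of $L_{m-1}$ and $L_m$, it is orthogonal to $g$. This means that
$$
\mathbb E[(T-a)(T-b)]=0.\tag{8}
$$

These laws depend continuously on $\gamma$. At the smallest $\gamma$ we have $a=0$, so mixing with $\delta_0$ preserves (8). At the largest we have $b=1$, so mixing with $\delta_1$ preserves (8). Adding these two families of mixtures gives the required path.

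By (8), $\operatorname{Var}T=(\mu-a)(b-\mu)$, and in particular $\mu\in[a,b]$. By (7),
$$
b-a\le\frac1m\int_0^\pi\frac{d\omega}{\cos^2\omega/(1-a)+\sin^2\omega/b}=\frac\pi m\sqrt{b(1-a)}.\tag{9}
$$
We have $\mu-a\le\mu(b-a)/b$ and $b-\mu\le(1-\mu)(b-a)/(1-a)$. Multiplying these and using (9) gives $\operatorname{Var}T\le\pi^2\mu(1-\mu)/m^2$.

We also have $b(1-a)\le\mu(1-\mu)+(b-a)$ and $b-a\le\pi/m$. Hence
$$
\operatorname{Var}T\le\frac{(b-a)^2}4\le\frac{\pi^2}{4m^2}\Big(\mu(1-\mu)+\frac\pi m\Big).
$$
Both bounds of the lemma follow from $2m>k$. ∎

## C Coverage Guarantee: proof of Theorem 4.1

### C.1 Reduction to independent data

Let $p$ be the density of $T$ on $(0,1)$. For $j\in[N]$,
$$
\mathbb P(J=j)=\frac1{N+1}\int_{-1}^1(1-|x|)\,p\Big(\frac{j+x}{N+1}\Big)dx,
$$
which is a polynomial in $j$ of degree at most $k-2$. Thus $\psi(s)=\mathbb P(J>s)$ agrees on $\{0,\dots,N\}$ with a polynomial of degree at most $k-1$.

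Let $S(v)$ count the kept scores that are at least $v$. Then $\hat q<v$ if and only if $S(v)<J$. Consequently,
$$
\mathbb P(\hat q<v)=\mathbb E\psi(S(v)),\qquad\mathbb P(\hat q<V_0)=\mathbb E\psi(S(V_0)).
$$
After expanding $\psi$, each term involves at most $k-1$ calibration points, their coins, and possibly $V_0$. Both probabilities are therefore constant over $\mathcal P_k$. We may now assume mutual independence, under which the miscoverage is $\mathbb EA$.

### C.2 Identical agents

Here every point is kept. Given $J$, the variable $A$ has law $\mathrm{Beta}(J,N+1-J)$, interpreted as a point mass when $J\in\{0,N+1\}$. Its first two moments are $J/(N+1)$ and $J(J+1)/((N+1)(N+2))$. Whenever $\mathbb EJ=\alpha(N+1)$, it follows that
$$
\mathbb EA=\alpha,\qquad\operatorname{Var}A=\frac{\alpha(1-\alpha)}{N+2}+\frac{\operatorname{Var}J}{(N+1)(N+2)}.\tag{10}
$$
The rounding in Algorithm 1 is unbiased, and $\operatorname{Var}J\le(N+1)^2\operatorname{Var}T+1/4$. Lemma 3.1 gives part (ii).

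### C.3 Label shift

Let $\tilde V_j=V_j$ for kept points. For the others, draw $\tilde V_j$ independently and uniformly on $[-2,-1]$. Let $\tilde q$ be the $J$-th largest $\tilde V_j$, with values $+\infty$ for $J=0$ and $-\infty$ for $J=N+1$. Define
$$
H(v)=\sum_j\mathbb P(\tilde V_j>v),\qquad K=H(\tilde q).
$$
By (1), $H(v)=N(1-F(v))/W$ for $v\ge-1$. Hence $A=\min(1,WK/N)$.

**Mean.** Let $\tilde V_j'$ be an independent copy of $\tilde V_j$, and put $R_j'=\#\{l\ne j:\tilde V_l>\tilde V_j'\}$. Almost surely,
$$
\{R_j'<J-1\}\subseteq\{\tilde V_j'>\tilde q\}\subseteq\{R_j'<J\}.\tag{11}
$$
The pair $(\tilde V_j',R_j')$ has the law of $(\tilde V_j,R_j)$, where $R_j=\#\{l:\tilde V_l>\tilde V_j\}$. Over the $M$ kept points, the $R_j$ take the values $0,\dots,M-1$. Intersecting (11) with $\{\tilde V_j'\ge0\}$ and summing probabilities gives
$$
\mathbb E\min(J,M)-1\le\frac NW\,\mathbb EA\le\mathbb E\min(J,M).
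$$
Together with (2), this proves the coverage bounds.

**Variance.** We use three estimates:
$$
\mathbb E[K\mid J]\ge J-1,\qquad\mathbb E[K\mid J]\ge J/2,\qquad\mathbb E[K^2\mid J]\le J^2+2J.\tag{12}
$$
Summing (11) without the intersection gives the first, and also $\mathbb E[K\mid J]\le J$.

The second follows from the first unless $J=1$. In that case, for $y\in(0,1)$, choose $v$ with $H(v)=y$. A union bound gives $\mathbb P(K<y\mid J=1)\le\mathbb P(\max_j\tilde V_j>v)\le y$. Integration proves the claim.

For the third, take a further independent copy $(\tilde V_l'')$, so that
$$
\mathbb E[K^2\mid J]=\sum_{j,l}\mathbb P(\tilde V_j'>\tilde q,\ \tilde V_l''>\tilde q\mid J).
$$
The diagonal terms sum to at most $J$. For $j\ne l$, the event implies that fewer than $J$ scores with indices outside $\{j,l\}$ exceed $\min(\tilde V_j',\tilde V_l'')$. Its probability is thus at most the probability that $\tilde V_j$ and $\tilde V_l$ are both among the $J+1$ largest. These probabilities sum to at most $J(J+1)$.

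Write $\bar J=\mathbb EJ$. By (12),
$$
\operatorname{Var}K\le\operatorname{Var}J+\bar J^2+2\bar J-(\bar J-1)_+^2\le\operatorname{Var}J+4\bar J .
$$
Since $\operatorname{Var}(J\mid T)\le\mathbb E[J\mid T]$, Lemma 3.1 gives $\operatorname{Var}J\le\bar J(1+8\pi^2N/k^2)$. Put $A'=WK/N$ and $x=\mathbb EA'$. Using $\bar J\le2\mathbb EK$, we obtain
$$
\operatorname{Var}A'\le\delta x,\qquad\delta=W(10/N+16\pi^2/k^2).
$$

It remains to show that $\operatorname{Var}A\le2\alpha\delta$. If $\delta\ge1$, this follows from $\operatorname{Var}A\le\mathbb EA\le\alpha$. Suppose $\delta<1$, and recall that $\min(1,z)\ge z-z^2/4$.

If $x\ge1$, taking $z=A'/x$ gives $\mathbb EA\ge1-(1+\delta)/4>1/2$, which contradicts $\alpha\le1/2$. So $x<1$, and taking $z=A'$ gives $\alpha\ge x-(x^2+\delta x)/4\ge x/2$. Truncation does not increase variance, so $\operatorname{Var}A\le\delta x\le2\alpha\delta$. ∎

## D Optimality: proof of Theorem 4.2

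By Appendices C.1 and C.2, the $J$-th largest score has zero gap and variance (10) for every $J$ allowed in (3). The set of these laws is compact, and it is nonempty by Lemma 3.1. Theorem 4.1(ii) gives the upper bound in (4). We now prove the lower bounds.

### D.1 Reduction to ranks

**Lemma D.1.** *For every threshold rule with zero gap, there is a random rank $J\in\{0,\dots,N+1\}$, independent of the data, such that the $J$-th largest score has zero gap and no larger $\operatorname{mse}$.*

*Proof.* By randomly permuting its input, we may assume that the rule is symmetric. Put $\phi(v_0;v)=\mathbb P(\hat q<v_0\mid v)$, which is nondecreasing in $v_0$. For i.i.d. data, $\mathbb EA=\alpha$. Applying the threshold to the minimum of two fresh scores gives
$$
\mathbb EA^2=\mathbb E\big[2(1-F(V_0))\,\phi(V_0;V_1,\dots,V_N)\big].\tag{13}
$$

Consider the intervals $I_a=(1-1/a,\,1-1/(a+1))$, $a\ge1$. Given a set $\mathbf a$ of $N+1$ indices, draw one uniform score in each corresponding interval, independently. For $0\le s\le N$, let $\psi_{\mathbf a}(s)$ be the mean of $\phi$ when the $(s+1)$-th largest score is the test score.

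Ramsey's theorem states that any finite coloring of the $(N+1)$-subsets of $\mathbb N$ is constant on the subsets of some infinite set. Color $\mathbf a$ by the vector $\psi_{\mathbf a}$ rounded down to multiples of $\varepsilon$. We obtain an infinite set $\mathcal A$ and a vector $\psi^\varepsilon\in[0,1]^{N+1}$ such that $\|\psi_{\mathbf a}-\psi^\varepsilon\|_\infty\le\varepsilon$ for all $\mathbf a\subset\mathcal A$.

For $s<N$, take $N+2$ intervals indexed by $\mathcal A$ and number them from the top. Place calibration scores in all except numbers $s+1$ and $s+3$. Comparing test scores in these two intervals shows that $\psi^\varepsilon(s)\ge\psi^\varepsilon(s+1)-2\varepsilon$.

Now let $(U_0,\dots,U_N)$ be any $k$-wise independent uniform vector, and put $S=\#\{j:U_j>U_0\}$. Choose $L$ intervals indexed by $\mathcal A$, in increasing order. Given $U$, draw the $V_j$ independently, with $V_j$ uniform on the $\lceil LU_j\rceil$-th interval. These scores are $k$-wise independent and have a common continuous distribution function $F$, with $|F(V_0)-U_0|\le1/L$.

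The selected intervals are distinct except with probability at most $(N+1)^2/L$. When they are distinct, $|\mathbb E[\phi\mid U]-\psi^\varepsilon(S)|\le\varepsilon$. Let $L\to\infty$, and let $\psi$ be a limit point of $\psi^\varepsilon$ as $\varepsilon\to0$. Then $\psi$ is nonincreasing, and $\mathbb E\psi(S)=\alpha$ for every such $U$. For independent $U$, (13) gives
$$
\mathbb E[2(1-U_0)\psi(S)]\le\alpha^2+\operatorname{mse}.
$$
Define $J$ by $\mathbb P(J>s)=\psi(s)$. Applying (13) to this rank rule finishes the proof. ∎

### D.2 Exact coverage forces a polynomial

Let $k\le N$ and $0\le s\le N-k$. Let $B_1<B_2<B_3<B_4$ be the four quarters of $[0,1]$. Consider the density
$$
1+(\mathbf 1_{B_2}-\mathbf 1_{B_4})(u_0)\prod_{j=1}^k(\mathbf 1_{B_3}-\mathbf 1_{B_1})(u_j)\prod_{j=k+1}^{k+s}\mathbf 1_{B_3}(u_j)\prod_{j>k+s}\mathbf 1_{B_1}(u_j).
$$
It is nonnegative. Its perturbation has $k+1$ centered factors, so any $k$ coordinates are independent and uniform.

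The perturbation changes $\mathbb E\psi(S)$ by
$$
4^{-(N+1)}\sum_{l=0}^k(-1)^{k-l}\binom kl\psi(s+l).
$$
Indeed, this is the contribution of $u_0\in B_2$. For $u_0\in B_4$ we have $S=0$ on the support of the perturbation, and the terms cancel.

Zero gap therefore makes all $k$-th differences of $\psi$ vanish, so $\psi$ agrees with a polynomial of degree at most $k-1$. For $k=N+1$, this holds by interpolation. Together with Lemma D.1 and (10), this proves (3).

### D.3 The constant $\pi^2$

The following inequality goes back to Bohman (1960). We include a short proof.

**Lemma D.2.** *If the characteristic function of $\Gamma$ vanishes outside $[-1,1]$, then $\mathbb E\Gamma^2\ge\pi^2$.*

*Proof.* We may assume $\mathbb E\Gamma^2<\infty$. The characteristic function is then $C^2$, so $\mathbb Ee^{il\Gamma}=\mathbb E[\Gamma^2e^{il\Gamma}]=0$ for all integers $l\ne0$. Thus $\Gamma\bmod2\pi$ is uniform, and $\mathbb E[\Gamma^2\mid\Gamma\bmod2\pi]$ is constant. On the event that this residue is within $\varepsilon$ of $\pi$, we have $\Gamma^2\ge(\pi-\varepsilon)^2$. Let $\varepsilon\to0$. ∎

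It suffices to prove the lower bound in (4) along a subsequence of any given sequence with $k\to\infty$. If $k^2/N\to\infty$, the first term of (3) is enough. We may therefore assume $k^2=O(N)$. For an optimal $J$, put
$$
\Gamma_N=\frac{k(J/N-\alpha)}{\sqrt{\alpha(1-\alpha)}} .
$$
Since $\mathbb E\Gamma_N\to0$, we must show that $\liminf\mathbb E\Gamma_N^2\ge\pi^2$. Passing to a subsequence, we may assume that these second moments are bounded and that $\Gamma_N$ converges in law to some $\Gamma$.

We use a theorem of Coppersmith and Rivlin (1992): polynomials of degree $O(\sqrt N)$ that are bounded by one on $\{0,\dots,N\}$ are $O(1)$ uniformly on $[0,N]$. Write $\alpha=\sin^2(\theta/2)$ with $\theta\in(0,\pi)$, and define
$$
f_N(x)=\psi\Big(N\sin^2\frac{\theta+x/k}2\Big).
$$
The functions $f_N$ are uniformly bounded on $\mathbb R$. They are trigonometric polynomials with frequencies in $[-1,1]$, so Bernstein's inequality gives $\|f_N'\|_\infty\le\|f_N\|_\infty$.

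Fix $x$. Since $k/N\to0$, there are $x_N\to x$ for which $s_N=N\sin^2((\theta+x_N/k)/2)$ is an integer. Differentiating $\sin^2(\cdot/2)$ at $\theta$ shows that $k(s_N/N-\alpha)/\sqrt{\alpha(1-\alpha)}\to x$. If $x$ is not an atom of $\Gamma$, then
$$
f_N(x)=\mathbb P(J>s_N)+o(1)\longrightarrow\mathbb P(\Gamma>x).
$$

By dominated convergence, this limit also holds in the sense of tempered distributions. The Fourier transform of $x\mapsto\mathbb P(\Gamma>x)$ is therefore supported in $[-1,1]$. After differentiating, the same holds for the characteristic function of $\Gamma$. Lemma D.2 and Fatou's lemma complete the proof. ∎

## E Approximate Coverage: proofs of Theorem 4.3 and Corollary 4.4

In this appendix, $C$ depends only on $\alpha$ and may change from line to line.

### E.1 Lower bound

Take $c=\alpha\beta/128$ and $R=64kh$, so that $R\le\alpha\beta/2$. For $|\theta|\le R$, let $F_\theta$ put mass $\alpha+\theta$ uniformly on $(\beta,1]$ and the rest uniformly on $[0,\beta]$. Its density is at most $3/2$, and $F_0$ is uniform.

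Let $I=[\beta,\beta+h]$. Define $\Phi(\theta)=\mathbb P(V_0>\hat q)$ when the calibration scores are i.i.d. from $F_\theta$ and $V_0$ is independent and uniform on $I$. The function $\Phi$ is continuous. For $v\in I$,
$$
\alpha+\theta-3h/2\le1-F_\theta(v)\le\alpha+\theta .
$$
Since $\operatorname{mse}\le h^2$, Chebyshev's inequality gives $\Phi(4h)\le4/25$ and $\Phi(-4h)\ge15/16$.

**Two mixtures with the same $k$-point marginals.** Suppose a polynomial $p$ of degree at most $k$ were within $1/8$ of $\Phi$ on $[-R,R]$. Then $|p-1/2|\le1$ there, and Bernstein's inequality gives $|p'(\theta)|\le k/\sqrt{R^2-\theta^2}$. Hence $|p(4h)-p(-4h)|\le16kh/R=1/4$. This is impossible, because the bounds on $\Phi$ make that difference at least $1/2$.

By the Hahn–Banach and Riesz theorems, there are therefore probability laws $\Lambda_\pm$ on $[-R,R]$, with equal moments up to order $k$, such that
$$
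\int\Phi\,d(\Lambda_+-\Lambda_-)\ge1/4.
$$
Put $\mathbb P_\pm=\int F_\theta^{\otimes N}\,d\Lambda_\pm(\theta)$.

**A common correction.** Let $\mathcal D$ be the space of polynomials of degree at most $k$ in the bits $b_j=\mathbf 1\{V_j>\beta\}$. Norms are taken under $F_0^{\otimes N}$. The products of $l\le k$ distinct variables $(b_j-\alpha)/\sqrt{\alpha\beta}$ form an orthonormal basis of $\mathcal D$. Each has mean $(\theta/\sqrt{\alpha\beta})^l$ under $F_\theta^{\otimes N}$.

Thus $\mathbb P_+$ and $\mathbb P_-$ define the same expectation functional $\mathcal L$ on $\mathcal D$. With $y=NR^2/(\alpha\beta)\ge k$, the Cauchy–Schwarz inequality gives
$$
|\mathcal Lp|\le\Big(\sum_{l\le k}\frac{y^l}{l!}\Big)^{1/2}\|p\|_2\le(ey/k)^{k/2}\|p\|_2 .
$$
Hypercontractivity for independent Bernoulli$(\alpha)$ variables gives $\|p\|_2\le C^k\|p\|_1$ for $p\in\mathcal D$ (O'Donnell, 2014, Chapter 10). Hence $|\mathcal Lp|\le B\|p\|_1$ with $B=(Ckh^2N)^{k/2}$. By Hahn–Banach, there is a function $g$ of the bits with $|g|\le B$ and $\mathcal Lp=\int gp\,dF_0^{\otimes N}$ on $\mathcal D$. Define
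$$
\mathbb Q_\pm=B^{-1}\mathbb P_\pm+(1-g/B)\,F_0^{\otimes N}.
$$

These are probability laws that agree with $F_0^{\otimes N}$ on $\mathcal D$. Given the bits, the scores are independent and uniform on the corresponding sides of $\beta$. Under $\mathbb Q_\pm$, the scores are therefore $k$-wise independent and uniform.

Finally, draw $V_0$ uniformly on $[0,1]$. Draw the calibration scores from $\mathbb Q_\pm$ if $V_0\in I$, and from $F_0^{\otimes N}$ otherwise. Both joint laws lie in $\mathcal P_k$, and their miscoverages differ by at least $h/(4B)$. Thus $\operatorname{gap}_k\ge h/(8B)$, which proves (i) after enlarging $C$. ∎

### E.2 Upper bound

Let $\Gamma$ have density $\kappa(x)\propto(\sin(x/4)/x)^4$. It has finite variance, and its characteristic function is supported in $[-1,1]$. Bernstein's inequality for band-limited functions gives $\|\kappa^{(l)}\|_p\le\|\kappa\|_p\le1$ for all $l\ge0$ and $p\in\{1,\infty\}$.

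Set $T=\mu+h\Gamma$, and let $J$ be $\lceil NT\rceil$ clipped to $[0,N+1]$. By continuity, we can choose $\mu$ so that $\mathbb EJ=\alpha(N+1)$. Use the $J$-th largest score as the threshold. Since $\operatorname{Var}J\le C(N^2h^2+1)$, formula (10) gives the bound on $\operatorname{mse}$ and exact coverage for i.i.d. data.

Under any law in $\mathcal P_k$, the miscoverage is $\mathbb E\Psi(S/N)$, where $\Psi(x)=\mathbb P(T>x)$ and $S=\#\{j:V_j>V_0\}$. Let $r=2\lfloor(k-1)/2\rfloor$, so that $k/2\le r\le k-1$. Given $1-F(V_0)=u$, the first $r$ moments of $S$ are those of $\mathrm{Bin}(N,u)$. Hoeffding's inequality for the binomial law gives
$$
\mathbb E[(S/N-u)^r\mid u]\le(Cr/N)^{r/2}.
$$

Expand $\Psi$ at $u$ to order $r-1$. The Taylor polynomial has the same conditional mean as for i.i.d. data. The remainder at $x$ is at most $|x-u|^r\mathcal M(u)/(r-1)!$, where $\mathcal M(u)$ is the supremum of the averages of $|\Psi^{(r)}|$ over intervals containing $u$.

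We have $\mathcal M\le h^{-r}$ and $\|\Psi^{(r)}\|_1\le h^{1-r}$. By the Hardy–Littlewood inequality, the set $\{\mathcal M>y\}$ has measure at most $2h^{1-r}/y$. Integrating over $y$ yields $\int_0^1\mathcal M\le2h^{1-r}\log(e/h)$. Therefore
$$
\operatorname{gap}_k\le\frac{4(Cr/N)^{r/2}}{(r-1)!}\,h^{1-r}\log(e/h)\le h\log(e/h)\Big(\frac C{kh^2N}\Big)^{r/2},
$$
where we used $r!\ge(r/e)^r$ and $r\ge k/2$. ∎

### E.3 Proof of Corollary 4.4

The gap is nonincreasing in $k$, so we may assume $k\sim(1\pm\varepsilon)\ell_N$. Then $k\log k\sim(1\pm\varepsilon)\log N$.

With the plus sign, apply Theorem 4.3(ii) with $h^2=1/(N\log k)$. This gives $\operatorname{gap}_k\le N^{-1-\varepsilon/2+o(1)}$. Together with (10), it also gives $\operatorname{mse}\sim\alpha(1-\alpha)/N$.

With the minus sign, apply Theorem 4.3(i) with $h$ a sufficiently large constant multiple of $N^{-1/2}$. This gives $\operatorname{gap}_k\ge N^{-1+\varepsilon/2-o(1)}$. ∎
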